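# Counting Inference Functions: The Possible Growth Exponents for Hidden Markov Models with Tied Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inference function of a hidden Markov model sends each observed sequence to its most probable hidden sequence. Suppose that every transition and emission entry is zero or a monomial in the parameters, and that the model has dimension $d$. The number $G(n)$ of generic inference functions at length $n$ is then $O(n^{d(d-1)})$, yet for the two-dimensional Neyman model it is only linear. We determine which exponents can occur. For each $d\geqslant2$, some such model has $G(n)=\Theta(n^\alpha)$ if and only if $0\leqslant\alpha\leqslant d(d-1)$ and $\alpha$ can be approximated within $O(1/m)$ in nondeterministic space $O(m)$. Every such $\alpha>6$ also occurs, in a suitable dimension, for an unnormalized model without zero entries. For a fixed model, $G(n)$ can be computed in time polynomial in $n$, but no algorithm decides whether a given two-dimensional model has linear or quadratic growth.

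## 1 Gene-finding with Tied Parameters

A gene finder reads a string of nucleotides and labels each position with its presumed role, such as exon, intron or intergenic region. A standard tool for this is the homogeneous hidden Markov model. The labels form a hidden alphabet $\Sigma$ and the nucleotides an observed alphabet $\Sigma'$. A matrix $S$ governs the step from one label to the next, and a matrix $T$ governs which nucleotide a label emits. Once the entries are chosen, the gene finder returns the most probable labelling. Many choices give the same gene finder, and Pachter and Sturmfels [2] asked how the number of distinct ones grows with the sequence length $n$.

Models used in practice have two further features. Some entries are zero, since an intron, for example, cannot be followed directly by intergenic DNA. Other entries are tied, as when the same parameters describe both strands. A small example of tying is the Neyman model, in which

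$$S=\begin{pmatrix}s&\tilde s\\ \tilde s&s\end{pmatrix},\qquad T=\begin{pmatrix}t&\tilde t\\ \tilde t&t\end{pmatrix}.$$

Dhanjee and Lin [1] proved that this model has exactly $4(n-\lceil n/4\rceil)+2$ generic inference functions, whereas the general bound of Elizalde and Woods [3] is quadratic. They asked what lies behind such a gap. They also remarked on the exponential cost of computing exact counts, and hoped that small cases would lead to a method for all models.

This report takes up these questions for all homogeneous hidden Markov models whose entries are zeros or monomials. The main result, Theorem 4.4, identifies the possible growth exponents in every dimension. For instance, there are stochastic models on $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, driven like the Neyman model by two biased coins but with some zero entries, that have $\Theta(n^{\sqrt2})$ or $\Theta(n^{\pi/2})$ inference functions.

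Section 2 sets up the problem, recalls earlier work and gives a counting algorithm. Section 3 builds weighted automata with prescribed growth. Section 4 turns them into stochastic models and proves the main theorem. Section 5 treats models without zero entries, and Section 6 returns to the Neyman model and to open questions.

## 2 Inference Functions for Monomial Models

**Definition.** *A model consists of finite alphabets $\Sigma,\Sigma'$, a $\Sigma\times\Sigma$ matrix $S$ and a $\Sigma\times\Sigma'$ matrix $T$, each entry of which is zero or a monomial with coefficient $1$ in positive parameters $\theta_1,\dots,\theta_D$. The first hidden state is uniformly distributed. The model is positive if no entry is zero.*

As in [1] and [3], rows need not sum to one unless we say so. A configuration $(\sigma,\tau)\in\Sigma^n\times\Sigma'^n$ has probability zero or $|\Sigma|^{-1}\theta^{c(\sigma,\tau)}$ for an exponent vector $c(\sigma,\tau)$. We discard configurations and observations of probability zero. The *dimension* $d$ of the model is that of the span of all differences $c(\sigma,\tau)-c(\sigma',\tau)$, taken over all lengths. The Neyman model has dimension $2$.

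A choice of parameters gives an *inference function*, which sends each $\tau\in\Sigma'^n$ to its most probable $\sigma$, with ties broken by a fixed order. The function is *generic* if it arises from an open set of parameters. Let $G(n)$ be the number of generic inference functions.

Let $\mathcal P_\tau$ be the convex hull of the vectors $c(\sigma,\tau)$, and put $w=\log\theta$. Call $w$ *generic* if it has a unique maximizer on every $\mathcal P_\tau$ with $\tau\in\Sigma'^n$. Two generic vectors give the same inference function exactly when they select the same vertex of every $\mathcal P_\tau$. Hence $G(n)$ is the number of vertices of the Minkowski sum of the $\mathcal P_\tau$ [3].

An arrangement of $H\geqslant 1$ hyperplanes through the origin of $\mathbb R^d$ has $O(H^{d-1})$ regions. So if the edges of the $\mathcal P_\tau$ have at most $H$ directions, then

$$G(n)=O(H^{d-1}). \tag{1}$$

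This is the bound of Gritzmann and Sturmfels [4]. The edges are integer vectors of length $O(n)$ in a space of dimension $d$, which gives the Few Inference Functions Theorem.

**Theorem 2.1** (Elizalde and Woods [3]). *A model of dimension $d$ has $G(n)=O(n^{d(d-1)})$.*

Elizalde and Woods also constructed models that attain this bound. We know of no published model with a non-integer exponent. To describe all the exponents, we need some terminology.

A function $\Phi\geqslant1$ has *strict exponent* $\alpha$ if $\Phi(n)=\Theta(n^\alpha)$. Its *limit exponent* and *upper exponent* are the limit and the upper limit of $\log\Phi(n)/\log n$. A nondeterministic Turing machine *produces* a number with some property if it has an accepting computation, and every accepting computation leaves such a number in binary on the tape.

**Definition.** *A real number $\alpha\geqslant0$ is context-sensitive if some nondeterministic Turing machine, given $m$, uses space $O(m)$ and produces a natural number $\alpha m+O(1)$.*

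The name recalls that context-sensitive languages are those recognized in nondeterministic linear space. A number is context-sensitive whenever its first $b$ binary digits can be computed in space $O(2^b)$. This covers the nonnegative algebraic numbers, $\pi$ and $e$. The next proposition is the source of the restriction.

**Proposition 2.2.** *For a fixed model, $G(n)$ can be produced in nondeterministic space $O(\log n)$. In particular, it can be computed in time polynomial in $n$.*

*Proof.* Let $Mn$ bound the entries of the exponent vectors. Consider the hyperplanes $a\cdot w=0$ with $0\neq a\in\mathbb Z^D$ and $\|a\|_\infty\leqslant Mn$. Their regions are pointed cones, and the inference function is constant on each. By Cramer's rule, the extreme rays have integer generators of norm $O(n^{D-1})$. A sum of $D$ independent generators lies inside the region. Hence the set $U$ of integer vectors of norm $O(n^{D-1})$ that avoid all the hyperplanes meets every region. We can run through $U$ in space $O(\log n)$.

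Two vectors $w,w'\in U$ give different inference functions exactly when their optimal exponent vectors differ for some $\tau$. To verify this, guess $\tau$ one letter at a time and run the Viterbi recursion for both vectors. For each hidden state, store only the best exponent vector of a path ending there, if there is one. This takes space $O(\log n)$.

Nondeterministic space is closed under complement [5, 6], so we can also verify that $w$ and $w'$ give the same function. Now count the $w\in U$ whose function differs from that of every earlier element of $U$, guessing and verifying the result of each comparison. A search of the machine's configuration graph takes polynomial time. □

For lower bounds, we need to know that (1) is sharp when the edge directions fill a box. The case of a cube is treated in [3]. Our boxes will have very unequal sides.

**Lemma 2.3.** *For each $d\geqslant2$ there is an integer $\kappa$ with the following property. Let $N_1,\dots,N_d$ be positive integers with product $H$, and let $N_j$ be the largest. The hyperplanes $z\cdot w=0$, where $0\ne z\in\mathbb Z^d$ and $|z_i|\leqslant\kappa N_i$, cut the cone*

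$$\{w \mid 0<N_iw_i<N_jw_j\text{ for all }i\neq j\}$$

*into at least $2^{-d}H^{d-1}$ pieces.*

*Proof.* Assume $j=d$, and put $y_i=z_i/N_i$ and $u_i=N_iw_i/(N_dw_d)$. Then $y=(y',y_d)$ lies in the lattice $\Lambda=\prod N_i^{-1}\mathbb Z$, of determinant $1/H$, and $u\in(0,1)^{d-1}$. The sign of $z\cdot w$ is that of $\ell_u(y)=u\cdot y'+y_d$. Set $\varepsilon=1/(8\cdot3^{d-1})$ and

$$B_u=\{y \mid \|y'\|_\infty\leqslant1,\ |\ell_u(y)|\leqslant\varepsilon/H\}.$$

Call $u$ *good* if $B_u\cap\Lambda=\{0\}$.

We first show that the good points have measure at least $1/2$. A nonzero point of $B_u\cap\Lambda$ has $y'\neq0$, and $N_d\,u\cdot y'$ is within $\delta=\varepsilon N_d/H$ of an integer. Fix $y'\neq0$ and choose $i<d$ with $y_i\neq0$. As $u_i$ varies, $N_d\,u\cdot y'$ runs uniformly over an interval of length at least $N_d/N_i\geqslant1$. So this $y'$ rules out a set of measure at most $4\delta$. There are at most $3^{d-1}H/N_d$ choices of $y'$, and the claim follows.

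Let $u$ be good. The successive minima of $B_u$ are then at least $1$. By Minkowski's second theorem, their product is at most $2^d\det\Lambda/\operatorname{vol}B_u=1/\varepsilon$. Thus $\varepsilon^{-1}B_u$ contains $d$ independent lattice vectors. Rounding coordinates with respect to these shows that every translate of $\mu B_u$ meets $\Lambda$, where $\mu=d/\varepsilon$.

Suppose that $\Delta=\|v-u\|_\infty=|v_i-u_i|\geqslant1/H$. Choose $p\in\mathbb R^d$ with $\ell_u(p)=2d/H$ and $p'=\pm(d\mu+3d)e_i$, the sign being opposite to that of $v_i-u_i$. A lattice point $y\in p+\mu B_u$ satisfies $d/H\leqslant\ell_u(y)\leqslant3d/H$ and

$$\ell_v(y)\leqslant 3d/H-(d\mu+3d)\Delta+(d-1)\mu\Delta<0.$$

Moreover, $\|y\|_\infty$ is bounded by an integer $\kappa$ depending only on $d$. So one of our hyperplanes separates $u$ from $v$. A piece containing a good point therefore has measure at most $(2/H)^{d-1}$, and at least $2^{-d}H^{d-1}$ pieces are needed to cover almost all good points. □

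## 3 Scores of Weighted Automata

An *automaton* is a finite directed multigraph with some initial and some final vertices, in which every arc carries a letter and a weight. A *run* on a word $u$ is a path that spells $u$ and leads from an initial to a final vertex. Its weight is the sum of the weights of its arcs. In this section, weights are integers.

**Definition.** *The score $f(u)$ computed by an automaton is the least weight of a run on $u$. Its domain is the set of words that have a run. Its growth $F(n)$ is the maximum of $1$ and all $f(u)$ with $|u|\leqslant n$.*

Clearly $F(n)=O(n)$. By adjoining a new one-letter word of score $1$, we may assume that $F(n)$ is attained by a word whenever $n\geqslant1$.

Letter counts are scores. So is the minimum of two scores with the same domain, by a disjoint union of automata. On words $u_1\#\cdots u_r\#$ with $r\geqslant1$, both $\sum f(u_i)$ and $\min f(u_i)$ are scores. For the sum, restart the automaton at each $\#$. For the minimum, let it choose one block and read the others with weight zero. For example, $\min(r,\min|u_i|)$ is a score with growth $\Theta(\sqrt n)$. Block constructions of this kind go back to Simon [7]; see also [8].

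A *counter machine* is a finite directed multigraph with distinct start and stop vertices, together with finitely many integer counters, initially zero. Each arc, or *instruction*, adds a fixed vector to the counters and may then test whether one counter is $\geqslant1$, or whether it is $\leqslant0$. Some instructions are *marked*. A *trace* is a path $u$ from start to stop, viewed as a word, and $j(u)$ is its number of marked instructions. The trace is *valid* if all its tests hold.

Such a machine can copy, double or halve a number $x$ in $O(x+1)$ steps. By storing two half-tapes as numbers, it simulates a nondeterministic Turing machine using space $s$ at a cost of $2^{O(s)}$ per step [9]. A shortest accepting computation of the Turing machine has $2^{O(s)}$ steps, so the same is true of its simulation.

The first part of the next lemma is a known encoding, used in [10] and [11] to reprove Krob's undecidability theorem [12].

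**Lemma 3.1.** *Given a counter machine, let $t(q)\leqslant\infty$ be the least length of a valid trace $u$ with $j(u)\geqslant q$. Then we can construct*

i. *a score $v$ on traces, equal to $1$ on valid traces and at most $0$ on the others;*

ii. *a score whose growth is the maximum of $1$ and all $q\geqslant1$ with $q(t(q)+1)\leqslant n$.*

*Proof.* i. The margin of a test $x\geqslant1$ is $x$, and the margin of a test $x\leqslant0$ is $1-x$. A test holds exactly when its margin is at least $1$. An automaton can choose one test in the trace and compute its margin by adding up the changes to that counter. Give it one further run of weight $1$ on each trace.

ii. For traces $u_1,\dots,u_r$, put

$$f(u_1\#\cdots u_r\#)=\min\Big(\sum_i v(u_i),\ \min_i j(u_i)\Big).$$

If $f\geqslant q$, then at least $q$ blocks are valid, and each has $j\geqslant q$. So the word has length at least $q(t(q)+1)$. Taking $q$ copies of a shortest such trace attains this length. □

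Since $t(q)\geqslant q$, this gives exponents no larger than $1/2$. The next lemma raises them.

**Lemma 3.2.** *If the growth of some score has strict, limit or upper exponent $\beta\in(0,1)$, then the growth of another score has exponent $1/(2-\beta)$ in the same sense.*

*Proof.* Given $f$, take new letters $\flat,\#$ and put

$$f'(u_1\flat^{b_1}\#\cdots u_r\flat^{b_r}\#)=\min\Big(\sum_i f(u_i),\ \min_i b_i\Big).$$

Suppose that $f(u)\leqslant K|u|^{\delta}$ for all $u$, where $0<\delta<1$. If a word of length at most $n$ has $f'\geqslant q\geqslant1$, then $r\leqslant n/q$. By concavity,

$$q\leqslant K\sum|u_i|^\delta\leqslant Kr^{1-\delta}n^\delta\leqslant Knq^{\delta-1}.$$

Hence $F'(n)=O(n^{1/(2-\delta)})$.

Conversely, choose $u$ with $|u|\leqslant q$ and $f(u)=F(q)$. Taking $\lceil q/F(q)\rceil$ copies of $u\flat^q\#$ gives

$$F'\big((2q+1)\lceil q/F(q)\rceil\big)\geqslant q.$$

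With $\delta=\beta$, the two bounds settle the strict case. In the other cases, let $\delta$ decrease to $\beta$, and use the second bound for all $q$ or along a subsequence. □

**Proposition 3.3.** *Let $0\leqslant\beta\leqslant1$.*

i. *If $\beta$ is context-sensitive, it is the strict exponent of the growth of a score.*

ii. *If $\beta$ is the limit, or the upper limit, of a computable sequence of rationals, it is respectively the limit exponent or the upper exponent of the growth of a score.*

*Proof.* For $\beta=0$ and $\beta=1$, take $f(u)=0$ and $f(u)=|u|$. Otherwise write

$$\frac{\beta}{1-\beta}=k+\frac1\gamma,\qquad k\in\mathbb Z_{\geqslant0},\quad\gamma\geqslant1. \tag{2}$$

Lemma 3.2 increases $\beta/(1-\beta)$ by one, so it suffices to realize the exponent $1/(1+\gamma)$. By Lemma 3.1.ii, we need a machine with $t(q)=\Theta(q^\gamma)$ in case (i). In case (ii), we need $\log t(q)/\log q$ to have limit, or lower limit, $\gamma$.

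Our machine guesses $j\geqslant1$ by executing $j$ marked instructions. It computes $\ell=\lfloor\log_2j\rfloor$ by repeated halving, in $O(j)$ steps. It then computes a natural number $p$, as described below. Finally it doubles the number $1$ a total of $p$ times, which takes $\Theta(2^p)$ steps, and stops.

i. For fixed $k$, equation (2) makes $\gamma$ a rational function of $\beta$ with integer coefficients. This function is Lipschitz near $\beta$, so $\gamma$ is context-sensitive. Hence there is an integer $b$ such that the counter machine can produce a number $p_0=\gamma m+O(1)$, with some execution taking $O(2^{bm})$ steps.

Take $m=\lfloor\ell/b\rfloor+1$ and $p=bp_0$. Then $p=\gamma\ell+O(1)$, and some execution finds $p$ in $O(j)$ steps. Thus every valid trace with guess $j$ has length $\Omega(j^\gamma)$, and one has length $O(j^\gamma)$.

ii. Clip the given sequence to a closed rational interval containing $\beta$ on which the rational function is finite and at least $1$. The function is decreasing there. Applying it gives a computable sequence of rationals $\gamma_i\geqslant1$ with limit, or lower limit, $\gamma$.

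Run a deterministic counter machine that lists this sequence, stopping it after $\ell$ steps. Let $\gamma_{i(\ell)}$ be the last term completed, with $\gamma_0=1$. The index $i(\ell)$ tends to infinity and skips no value. Compute $p=\lfloor\gamma_{i(\ell)}\ell\rfloor$ in time polynomial in $\ell$. The trace then has length $\Theta(2^{\gamma_{i(\ell)}\ell})$, which gives the required behaviour of $t(q)$. □

## 4 Coin Hidden Markov Models

**Definition.** *A coin model is a model of dimension $d$ with parameters $s_1,\tilde s_1,\dots,s_d,\tilde s_d$ such that*

i. *for some fixed $K$, each nonzero entry of $S$ has the form $\prod_i s_i^{K+z_i}\tilde s_i^{K-z_i}$;*

ii. *$S$ is stochastic, irreducible and aperiodic whenever $s_i+\tilde s_i=1$ for all $i$;*

iii. *each hidden state emits one of $\mathtt A,\mathtt C,\mathtt G,\mathtt T$ with probability one.*

We call $z\in\mathbb Z^d$ the weight of the transition, and now write $w_i=\log(s_i/\tilde s_i)$. The most probable hidden sequence maximizes the product of $w$ with its total weight, so we may regard $\mathcal P_\tau$ as the convex hull of the total weights. Since $w$ ranges over all of $\mathbb R^d$ even when $s_i+\tilde s_i=1$, normalization does not affect $G(n)$.

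For an automaton with weights in $\mathbb Z^d$, let $Q_x$ be the convex hull of the weights of the runs on $x$.

**Lemma 4.1.** *From such an automaton we can construct a coin model of dimension $d$ and an integer $b\geqslant1$ such that, for $n\geqslant2$, $G(n)$ is the number of vertices of*

$$[-1,1]^d+\sum_{b|x|+2\leqslant n}Q_x,$$

*where the sum is over the words $x$ that have a run.*

*Proof.* We may assume that there is a final vertex. Encode the letters by distinct words in $\{\mathtt A,\mathtt C\}^b$, subdivide the arcs accordingly, and write $\bar x$ for the code of $x$. Add a source with an arc to every initial vertex, and a sink with an arc from every final vertex. These arcs have letter $\mathtt G$ and weight $0$. Let $W\geqslant1$ bound the absolute values of all coordinates of weights.

Next add a separate component with two vertices. Each has loops labelled $\mathtt A$ and $\mathtt C$, and an arc labelled $\mathtt G$ leads from the first to the second. Include a copy of each of these arcs for every weight in $\{-W,W\}^d$.

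Consider all paths, with arbitrary endpoints, that spell a word $y$. If $y$ contains at most one $\mathtt G$, the convex hull of their weights is the cube $|y|[-W,W]^d$, because of the new component. If $y$ contains more, any such path leads from source to sink. Then $y=\mathtt G\bar x\mathtt G$ and the hull is $Q_x$. Omitting the weight of the first arc shrinks the cube, possibly to a point, and leaves $Q_x$ unchanged.

Let $\Omega$ be the set of outcomes of tossing each of $d$ coins $2K$ times. The weight of an outcome is its vector of head counts minus $(K,\dots,K)$. Choose $K>W$ so that $\binom{2K}{K+W}$ is at least the number of arcs. We can then assign distinct outcomes $\omega(e)$ to the arcs $e$, so that $\omega(e)$ and $e$ have the same weight.

The hidden states are the arcs, which emit their letters, and the elements of $\Omega$, which we call *spacers* and which emit $\mathtt T$. To make a transition, toss the coins, with head probabilities $s_i$, and let $\omega$ be the outcome. Move to the arc $e$ if $\omega=\omega(e)$ and the current state is either a spacer or an arc ending where $e$ starts. Otherwise move to the spacer $\omega$.

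This matrix is stochastic and has entries of the required form. Every state leads to the all-heads spacer, which leads to every arc and every unassigned spacer. An arc into the sink leads to every spacer. So the chain is irreducible and aperiodic.

The maximal $\mathtt T$-free segments of an observation are explained independently. At each $\mathtt T$ after the first position, the available weights lie in $[-K,K]^d$ and always include its corners. Hence $\mathcal P_\tau$ is a Minkowski sum of cubes and polytopes $Q_x$ with $b|x|+2\leqslant n$. Every such $Q_x$ occurs, for $\tau=\mathtt G\bar x\mathtt G\mathtt T\cdots\mathtt T$, and a cube occurs for $\tau=\mathtt T^n$. Repeating or rescaling summands does not change the number of vertices. □

To use a score, we must keep the words of negative score, such as invalid traces, from contributing unwanted edges.

**Lemma 4.2.** *Let $f$ be a score. Assign to each letter a vector in $\mathbb Z^{d-1}\times\{0\}$, and let $a(x)$ be the sum of these over $x$. We can construct an automaton with weights in $\mathbb Z^d$, having runs exactly on the domain of $f$, such that*

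i. *$Q_x$ is a possibly degenerate trapezoid, with two sides parallel to $e_d$, lower side parallel to $a(x)$, and upper side parallel to $a(x)+\max(f(x),0)e_d$;*

ii. *if $f(x)\geqslant0$, the upper side joins $-f(x)e_d$ to $a(x)$.*

*Proof.* Add to the automaton for $f$ a copy in which every weight is replaced by the largest absolute weight. The run weights on $x$ now have minimum $f(x)$ and maximum $f^+(x)\geqslant0$. Take three copies of the result, in which a run of weight $\rho$ receives the weights $-\rho e_d$, $a(x)-\rho e_d$ and $a(x)$ respectively. Then $Q_x$ is the convex hull of the two segments

$$[-f^+(x),\,-f(x)]\,e_d\qquad\text{and}\qquad a(x)+[-f^+(x),\,\max(0,-f(x))]\,e_d.$$

Both statements follow. □

**Proposition 4.3.** *Let $d\geqslant2$ and $0\leqslant k\leqslant d-1$. From a score with growth $F$ we can construct a coin model of dimension $d$ such that, for some constant $c$ and all large $n$,*

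$$c^{-1}\big(n^kF(n/c)\big)^{d-1}\leqslant G(n)\leqslant c\big(n^kF(n)\big)^{d-1}.$$

*Proof.* Introduce new letters $\pm e_1,\dots,\pm e_{d-1}$ and $\ominus$. Consider words $x=uy$, where $u$ is in the domain of the score $f$ and $y$ is a word in the new letters. For $i>k$, allow each of $\pm e_i$ to occur at most $\kappa$ times. Let $a(x)$ be the sum of the vector letters, and let $\hat f(x)$ be $\kappa f(u)$ minus the number of letters $\ominus$. Apply Lemmas 4.2 and 4.1 to $\hat f$ and $a$.

Every edge is parallel to an integer vector $z$ with $|z_i|\leqslant n$ for $i\leqslant k$, $|z_i|\leqslant\kappa$ for $k<i<d$, and $0\leqslant z_d\leqslant\kappa F(n)$. There are $O(n^kF(n))$ such vectors, so (1) gives the upper bound.

For the lower bound, put $N=\lfloor n/c\rfloor$ and

$$(N_1,\dots,N_d)=(\underbrace{N,\dots,N}_{k},1,\dots,1,F(N)).$$

Choose $u$ with $|u|\leqslant N$ and $f(u)=F(N)$. Let $z$ be an integer vector with $|z_i|\leqslant\kappa N_i$ and $z_d\geqslant0$. By appending $O(N)$ letters to $u$, we obtain $x$ with $\hat f(x)=z_d$ and $a(x)+z_de_d=z$. If $c$ is large, then $b|x|+2\leqslant n$.

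A generic $w$ with $w_d>0$ selects an endpoint of the upper side of $Q_x$, and the endpoint selected determines the sign of $z\cdot w$. Hence different pieces in Lemma 2.3 give different inference functions. □

We now have everything needed for the main theorem.

**Theorem 4.4.** *Let $d\geqslant2$. For models of dimension $d$, the possible exponents of $G(n)$ are as follows.*

i. *The strict exponents are exactly the context-sensitive numbers in $[0,d(d-1)]$.*

ii. *The limit exponents are exactly the numbers in $[0,d(d-1)]$ that are limits of computable sequences of rationals.*

iii. *The upper exponents are exactly the numbers in $[0,d(d-1)]$ that are upper limits of computable sequences of rationals.*

*In each case, every exponent is attained by a coin model.*

*Proof.* Theorem 2.1 gives the range. If $G(n)=\Theta(n^\alpha)$, then $\lfloor\log_2G(2^m)\rfloor=\alpha m+O(1)$, and Proposition 2.2 produces this number in space $O(m)$. So $\alpha$ is context-sensitive. For (ii) and (iii), the computable sequence $\lfloor\log_2G(n)\rfloor/\lfloor\log_2n\rfloor$ differs from $\log G(n)/\log n$ by $o(1)$.

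Conversely, write $\alpha=(d-1)(k+\beta)$ with an integer $0\leqslant k\leqslant d-1$ and $0\leqslant\beta\leqslant1$. The number $\beta$ inherits the relevant property from $\alpha$. Proposition 3.3 gives a score whose growth has exponent $\beta$, and Proposition 4.3 gives a coin model with exponent $\alpha$ in the same sense. □

The same tools give a converse to Proposition 2.2 for exact counts.

**Theorem 4.5.** *Let $h\colon\mathbb Z_{>0}\to\mathbb Z_{\geqslant0}$ be nondecreasing. Then $h(m)$ can be produced in nondeterministic space $O(\log m)$ if and only if there are a coin model of dimension $2$ and positive integers $B,c$ with*

$$G(Bm^c+2)=h(m)+4\qquad\text{for all }m\geqslant1.$$

*Proof.* One direction is Proposition 2.2. For the other, let a counter machine guess $m$, produce $h(m)$, guess $1\leqslant j\leqslant h(m)$, and execute $j$ marked instructions. For some $c$, this can be done in $O(m^c)$ steps.

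Add a clock counter, from which every instruction subtracts $1$. The machine next adds a constant $B_0$ to the clock $m^c$ times, using $O(m^c)$ steps. It then idles for as long as it likes, and stops with a test that the clock is $\leqslant0$. The implied constants do not depend on $B_0$, so we can take $B_0$ larger than their sum. Every valid trace with guess $m$ then has length at least $B_0m^c$, with equality possible for each $j$. As $h$ is nondecreasing, the valid traces of length at most $B_0m^c$ give exactly the values $j=1,\dots,h(m)$.

Apply Lemmas 4.2 and 4.1 to the score $v$ of Lemma 3.1, with $a(u)=(j(u),0)$. An invalid trace contributes only edges parallel to the axes. A valid trace contributes exactly one other edge, an upper edge of direction $(j(u),1)$. So at $n=bB_0m^c+2$, the polygon in Lemma 4.1 has $h(m)+4$ edges. □

For example, $h(m)$ may be the number of primes up to $m$.

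**Theorem 4.6.** *For coin models of dimension $2$, there is no algorithm that*

i. *decides whether $G(n)=\Theta(n)$ or $G(n)=\Theta(n^2)$, even when one of these is known to hold; or*

ii. *decides whether $G(n)$ agrees with a quasi-polynomial for all large $n$.*

*Proof.* Given a Turing machine, build a counter machine that executes any number of marked instructions and then simulates it on the empty input. There is a valid trace exactly when the Turing machine halts.

i. The score $\sum v(u_i)$ has growth $\Theta(n)$ if the machine halts, and growth $1$ otherwise. Apply Proposition 4.3 with $k=1$.

ii. The score of Lemma 3.1.ii has growth $\Theta(\sqrt n)$ if the machine halts, and growth $1$ otherwise. Apply Proposition 4.3 with $k=0$. In the first case $G(n)=\Theta(\sqrt n)$, which no quasi-polynomial satisfies. In the second, $G$ is bounded, and nondecreasing for $n\geqslant2$ by Lemma 4.1, so it is eventually constant. □

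## 5 Positive Hidden Markov Models

Our coin models have many zero entries, while the Neyman model has none. We now show that irrational exponents and undecidability persist without zeros, in dimension at least $4$. The models of this section are not normalized.

Consider a finite directed multigraph whose arcs carry letters and *costs*, the costs being integer linear forms on $\mathbb R^d$. Assume that every letter occurs, and fix a linear form $J$ with nonnegative integer coefficients. A *reading* of $\tau$ is any sequence of arcs spelling $\tau$. It has a *jump* wherever an arc does not start at the end of the previous one. Its cost is the sum of the costs of its arcs, plus $J$ for each jump.

A generic $w$ in the positive orthant assigns to every $\tau$ of length $n$ the cost, as a linear form, of its cheapest readings. Let $G_+(n)$ be the number of these assignments.

**Lemma 5.1.** *From these data we can construct a positive model of dimension $d$ with $G(n)=2^dG_+(n)$.*

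*Proof.* Put $w=\log\theta\in\mathbb R^d$. For $\epsilon\in\{\pm1\}^d$, write $\epsilon w$ for the coordinatewise product. Choose an integer form $R$ such that $R-\mathrm{cost}_e-2J$ has positive coefficients for every arc $e$. The hidden states are the pairs $(e,\epsilon)$. The logarithms of the entries are as follows.

- For the transition $(e,\epsilon)\to(e',\epsilon')$, it is $J(\epsilon'w)$ if $e'$ starts where $e$ ends, and $0$ otherwise.
- For the emission of a letter by $(e,\epsilon)$, it is $(R-\mathrm{cost}_e)(\epsilon w)$ if this is the letter of $e$, and $0$ otherwise.

Multiplying all entries by a common monomial removes negative exponents.

Let $w$ have no zero coordinate. If a hidden sequence has an arc with the wrong letter, replace that state by one with the right letter and $\epsilon=\operatorname{sign}w$. This gains more than $2J(|w|)$ in the emission and loses at most $2J(|w|)$ in the transitions. If the letter is right but $\epsilon\ne\operatorname{sign}w$, then correcting $\epsilon$ is also a strict gain. So an optimal hidden sequence is a reading with $\epsilon=\operatorname{sign}w$ throughout. Its log-probability is a term independent of the reading, minus its cost at $|w|$. Each orthant therefore contributes $G_+(n)$ inference functions of its own. □

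**Proposition 5.2.** *Let $d\geqslant4$. From a score $f$ we can construct a positive model of dimension $d$ with the following property. Suppose that $F(n)=\Theta(n^\beta)$, and put $\alpha=1+\beta d(d-2)$.*

i. *If $\alpha>2(d-1)$, then $G(n)=\Theta(n^\alpha)$.*

ii. *If $\alpha<2(d-1)$, then $G(n)=O(n^{2(d-1)})$.*

*Proof.* The domain of $f$ is a regular language, so we may extend $f$ by zero to all words. Let $\mathcal A$ be an automaton for it, with absolute weights at most $W\geqslant1$. Put

$$\xi=w_1+\dots+w_{d-1},\qquad\zeta=w_d,\qquad J=(2W+3\kappa)\zeta.$$

Our graph has vertices $(q,b)$, where $b\in\{0,1\}$ is the *level*, and $q$ is a vertex of $\mathcal A$ or one of two new symbols $\eta,\mu$. There are four kinds of letters.

- *Letters of $\mathcal A$.* An arc $q\to q'$ of weight $\rho$ gives arcs $(q,b)\to(q',b)$ of cost $(W+\rho)\xi$. Each such letter also has a loop of cost $W\xi$ at $(\eta,b)$ and a loop of cost $0$ at $(\mu,b)$.
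- *Free letters $\pm\xi,\pm\zeta$.* Each has a loop at every $(q,b)$, whose cost is $b$ times the form that names it.
- *Taxed letters $\pm w_i$, for $i<d$.* Each has a loop of cost $2\xi\pm bw_i$ at $(\eta,b)$, and a loop of cost $0$ at every other vertex.
- *The separator $\#$.* It has an arc of cost $0$ from every $(q,b)$ with $q$ final or $q\in\{\eta,\mu\}$, to every $(q',b')$ with $q'$ initial or $q'=\eta$.

By Lemma 5.1, it suffices to estimate $G_+(n)$, so let $w$ be positive. A taxed letter at $\eta$ then costs between $\xi$ and $3\xi$. The two ends of a $\#$-arc can be chosen independently, so the blocks between separators are optimized independently.

We claim that, in each block, a cheapest reading reads at most

$$F\big(\min(n,J/\xi)\big) \tag{3}$$

taxed letters at $\eta$. Consider a maximal stretch of loops at $(\eta,b)$ within a block, containing $t\geqslant1$ taxed letters. If it begins with a jump or at the start of $\tau$, then moving it to $(\mu,b)$ lowers the cost. Here and below we redirect an adjacent $\#$-arc when necessary. So the stretch is entered directly by a $\#$-arc, and the block has only one such stretch.

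Let $u$ be the word formed by the letters of $\mathcal A$ in this stretch. Apart from free letters, the stretch costs at least $(W|u|+t)\xi$. Following a best run of $\mathcal A$ on $u$ at level $b$ instead would cost $(W|u|+f(u))\xi$, with no extra jump. Jumping to $(\mu,b)$ would cost $J$. The free letters cost the same in all three cases. Hence $t\leqslant f(u)$ and $|u|\leqslant J/\xi$, which proves (3).

*Upper bound.* Normalize $\xi=1$. If $w$ is not generic, then two cheapest readings of some block have different cost forms. So $w$ satisfies a nontrivial equation

$$m\zeta+\rho\xi+\sum_{i<d}a_iw_i=0 \tag{4}$$

with integers $|m|,|\rho|=O(n)$ and, by (3), $|a_i|=O(\min(n,1+\zeta)^\beta)$. In particular $|m|\zeta=O(n)$.

For $\lambda=1,2,4,\dots$ up to $O(n)$, cover the range $\lambda-1\leqslant\zeta\leqslant2\lambda$ by $O(\lambda^{1-\beta})$ slabs of thickness $\lambda^\beta$. Within one slab there are $O(n/\lambda)$ choices for $m$. Given $m$, equation (4) leaves $O((n/\lambda)\lambda^\beta)$ choices for $\rho+a_1$. There are $O(\lambda^\beta)$ choices for each of the $d-2$ differences $a_i-a_1$. These data determine the hyperplane, so the non-generic points of the slab lie on $O((n/\lambda)^2\lambda^{\beta(d-1)})$ hyperplanes. As each slab is convex, the range contributes

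$$O\Big(\lambda^{1-\beta}\big((n/\lambda)^2\lambda^{\beta(d-1)}\big)^{d-1}\Big)=O\big(n^{2(d-1)}\lambda^{\alpha-2(d-1)}\big)$$

inference functions.

Beyond the last range we have $m=0$ and $|\rho|=O(n^\beta)$. This gives $O(n^{\beta(d-1)})$ hyperplanes and $O(n^{\beta(d-1)^2})=O(n^\alpha)$ functions. Summing over $\lambda$ proves both upper bounds.

*Lower bound.* In case (i) we have $\beta>0$. For a large constant $c$, put

$$N=\lfloor n/c\rfloor,\qquad\phi=\lfloor F(N)/(4\kappa d)\rfloor=\Theta(n^\beta).$$

Choose $u$ with $|u|\leqslant N$ and $f(u)=F(N)$. Consider a nonzero form

$$\ell=m(\zeta-\lambda\xi)+\sum_{i<d}a_iw_i,$$

where $|m|\leqslant\kappa$, $|a_i|\leqslant\kappa\phi$ and $N\leqslant\lambda\leqslant2N$ are integers. Write $\ell$ as a word $y$ with $|m|(1+\lambda)$ free letters and $t=\sum|a_i|\leqslant F(N)/4$ taxed letters. For large $c$, we can pad $\#uy\#$ with separators to length $n$.

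Suppose that $\zeta>N\xi$. The reading through $(\eta,0)$ costs $(W|u|+2t)\xi<2W\zeta$. Only free letters have negative costs, and together they save at most $3\kappa\zeta$. So a reading with a jump costs at least $2W\zeta$ and is not cheapest. Since $3t<f(u)$, the reading through $(\eta,b)$ also beats every run of $\mathcal A$ at level $b$. This leaves the readings through $(\eta,0)$ and $(\eta,1)$, whose costs differ by $\ell$. Thus, on $\zeta>N\xi$, the inference function determines the sign of every such $\ell$.

For each $\lambda=N,N+\phi,N+2\phi,\dots\leqslant2N$, apply Lemma 2.3 in the coordinates $(w_1,\dots,w_{d-1},\zeta-\lambda\xi)$, with sides $(\phi,\dots,\phi,1)$. It gives at least $2^{-d}\phi^{(d-1)^2}$ inference functions with $\lambda<\zeta/\xi<\lambda+\phi$. The forms $\zeta-\lambda\xi$ distinguish different values of $\lambda$. Hence

$$G_+(n)\geqslant2^{-d}N\phi^{(d-1)^2-1}=\Omega(n^\alpha).\qquad\square$$

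**Theorem 5.3.** *The following hold for positive models, with rows not required to sum to one.*

i. *For $d\geqslant4$, every context-sensitive number in $(2(d-1),(d-1)^2]$ is the strict exponent of a positive model of dimension $d$.*

ii. *A number $\alpha>6$ is the strict exponent of some positive model if and only if it is context-sensitive.*

iii. *No algorithm decides whether a positive model of dimension $4$ has $G(n)=O(n^6)$ or $G(n)=\Theta(n^9)$, even when one of these is known to hold.*

*Proof.* For (i), apply Propositions 3.3 and 5.2 with $\beta=(\alpha-1)/(d(d-2))$. The intervals in (i) cover $(6,\infty)$, so (ii) follows using Theorem 4.4. For (iii), apply Proposition 5.2 to the score in the proof of Theorem 4.6.i, which has $\beta=0$ or $\beta=1$. □

## 6 Discussion and Conclusion

Dhanjee and Lin traced the linear growth of the Neyman model to the fact that its edge normals lie in a strip of bounded width [1, Lemma 3.2.iv]. Proposition 4.3, with $d=2$ and $k=1$, shows that the width of this strip can be the growth of any score. The Neyman model and the Elizalde–Woods bound correspond to the two extremes, widths $1$ and $n$, and every context-sensitive power between them occurs.

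Their hope for a general method has a divided answer. For a fixed model, Proposition 2.2 computes each value $G(n)$ in polynomial time, although the degree of the polynomial may be large. By Theorem 4.6, no algorithm can pass from an arbitrary model to its order of growth, or recognize when a quasi-polynomial formula like theirs exists.

Our models are large and were built for the purpose, and several questions remain. Which exponents at most $6$ occur for positive models? In particular, must a positive model of dimension $2$ have bounded, linear or quadratic growth? Can the models of Section 5 be made stochastic, and how few hidden states allow an irrational exponent? We have also not addressed the problem, raised in [2] and [1], of characterizing inference functions combinatorially.

## 7 Acknowledgements

The questions studied here come from [1], and the polytope framework from [2], [3] and [4]. The counter encoding of Lemma 3.1.i appears in [10] and in [11], where it is attributed to Colcombet. A separator letter, similar to those in Lemma 4.1, is used in [11] to make all vertices initial and final. The aim of describing a set of growth rates by a computability condition follows the work of Sapir, Birget and Rips on groups [13] and of Hochman and Meyerovitch on shifts of finite type [14].
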